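# Denoising Limits of Stacked $k$-NN Attention: Sharp Rates for Small $k$ and for Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-NN attention each query keeps only its $k$ best keys. Wang et al. bound the error with which one such layer recovers the common mean of its selected tokens by $O(k^{-1/2})$, and repeated averaging gives $k^{-L/2}$ after $L$ layers. We ask how far this can be improved when $n$ tokens are available. For scalar tokens, fixed $L$, fixed $\eta>0$ and $k\le n^{(1-\eta)/L}$, we construct a randomized network with error $O(r)$ for bounded noise of unknown law, where
$$r=k^{-1/2}\big((k+\log n)\log n\big)^{-(L-1)/2}.$$
For Gaussian noise of known variance, a deterministic version has error $O(r/\sqrt{\log n})$. With a bounded number of heads, we prove matching lower bounds at any width and precision: for all networks when $L=1$ or $k=O(\log n)$, and for hierarchical networks throughout the range of $k$. In particular, the optimal Gaussian error at constant $k$ is $\Theta((\log n)^{-(L-1/2)})$. For unrestricted networks with $L\ge2$ and $k\gg\log n$, a gap remains.

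## 1 Introduction

Averaging is one of the basic things attention does. If $n$ independent tokens are noisy copies of one vector, a single dense head with uniform weights recovers it with error $O(n^{-1/2})$. The KVT architecture of Wang et al. [1] replaces dense attention by $k$-NN attention in order to keep irrelevant patches out of this average. Lemma 2 of [1] bounds the resulting error by $O(k^{-1/2}+c_1\rho_k)$, where $\rho_k$ is the fraction of irrelevant patches among those selected.

The term $k^{-1/2}$ is the price of sparsity, and it remains when every patch is relevant. With one head per layer, at most $(k+1)^L$ tokens send their values to a given output, so one might expect a floor of order $k^{-L/2}$. But a selection also certifies that every discarded token scored below the cutoff. This is information about the mean, and later layers can amplify it.

We quantify the amplification. A layer that outputs the negative of the $k$-th largest of its inputs produces a distribution with a very steep upper tail, and the next layer selects from that tail. Each layer after the first then divides the error by order $\sqrt{(k+\log n)\log n}$, where averaging gives $\sqrt k$. The slow version of $k$-NN attention implements this with linear projections. Under the conditions stated in the abstract, no network does better when $L=1$ or $k=O(\log n)$, and no hierarchical network does better for larger $k$. We also show that the gain disappears for Gaussian tokens of sufficiently high dimension.

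## 2 Related Work

### 2.1 Sparse Self-attention

Top-$k$ attention was proposed by Zhao et al. [2], who favor a small constant $k$, and was studied for vision in [1]. Denoising by dense attention is analyzed in [3,4].

Hahn [5] and Hao, Angluin and Frank [6] proved limitations of top-1 attention on formal languages. Our network model extends theirs. The closest lower-bound work is that of Ding [7], who proves average-case lower bounds for multi-layer top-$k$ attention through a top-$k$ switching lemma. Kumar [8] earlier proved a switching lemma for gates that count up to $k$. Our unrestricted lower bound uses this method. We know of no earlier matching bounds on the estimation error of a multi-layer top-$k$ network.

### 2.2 Amplification and the Coin Problem

Alternating AND and OR gates amplify the bias of a coin [9,10,11], and random restrictions limit this amplification [12]. For $k=1$, our construction is the real-valued form of such a formula, namely a minimax tree [13]. Its one-layer Gaussian case is the known concentration of extreme order statistics [14].

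Our hierarchical lower bound is in the spirit of Boppana's bound for read-once formulas [10]. Its proof borrows two ideas from differential privacy: representing two close distributions by a biased bit [15], and charging only for successful tests, as in the sparse vector technique [16].

## 3 $k$-NN Attention

### 3.1 Noise Models

The tokens $x_1,\dots,x_n\in\mathbb R^d$ are independent with common mean $\mu\in[-1,1]^d$. We consider two models.

- **Bounded (B).** Each $x_i$ lies in $[-1,1]^d$. The laws are otherwise unknown and may differ. Put $\kappa=1$.
- **Gaussian (G).** Each $x_i$ has law $N(\mu,I)$. Put $\kappa=\sqrt{\log n}$.

The *error* of an estimator $\hat\mu$ is the infimum of those $\delta$ for which $\Pr(\|\hat\mu-\mu\|_\infty\ge\delta)\le1/4$ under every law in the model. Write
$$r_L(k,n)=k^{-1/2}\big((k+\log n)\log n\big)^{-(L-1)/2}.$$

### 3.2 Networks

**Slow and fast versions.** In [1], the slow version selects the $k$ keys nearest to the query in Euclidean distance. The fast version selects the $k$ largest dot products. Both average the selected values using the softmax of the scaled dot products.

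**General networks.** Our lower bounds allow much more. Position $i$ starts in a state $h_i$ that is any function of $i$ and $x_i$. Each of $L$ layers then acts as follows.

1. Each of $H$ heads at position $i$ has a fixed set of candidate positions, by default all of them.
2. The head scores candidate $j$ by any real function of $(i,j,h_i,h_j)$. It keeps the $k$ best, or all of them if there are fewer. Ties are broken by index.
3. The new state is any function of $i$, $h_i$ and the $H$ ordered lists of kept pairs $(j,h_j)$.

The estimate is a function of the final state at position 1. All functions are measurable and may vary with the layer and head. They may also be drawn at random, independently of the tokens. We put $K=Hk+1$.

The model covers both versions above, together with positional encodings, residual connections, LayerNorm and MLP blocks. It excludes global average pooling, which is itself a dense layer.

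**Hierarchical networks.** Join node $(\ell,i)$ to $(\ell-1,i)$ and to $(\ell-1,j)$ for every candidate $j$ of its heads. The network is *hierarchical* if the part reachable downward from $(L,1)$ is a tree. This describes attention pooling over nested, non-overlapping windows.

### 3.3 Theoretical Analysis

All proofs are in the supplemental material.

**Denoising beyond averaging.** The first result is the construction.

**Theorem 1.** *Fix $L\ge1$ and $\eta\in(0,1)$. Let $d=1$, let $n$ be sufficiently large, and let $1\le k\le n^{(1-\eta)/L}$. In each noise model there is a one-head, $L$-layer hierarchical network with error at most*
$$C_{L,\eta}\,r_L(k,n)/\kappa .$$
*The same bound is attained, with all positions as candidates, by $L$ slow-version layers with linear projections, head dimension 2, positional coordinates and residual connections. No MLP is needed between layers. In (G) the embedding and readout are affine. In (B) they are nonlinear, and the embedding is randomized.*

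This improves on repeated averaging by a factor of order at least $(\log n)^{(L-1)/2}$ in (B) and $(\log n)^{L/2}$ in (G).

**A limit for every network.** The next result places no restriction on the scores, states or candidate sets.

**Theorem 2.** *Let $n\ge4$ and $1\le L\le n$. For all $d,H,k$, and in each noise model, every $L$-layer network has error at least*
$$\frac{1500^{-L}}{\kappa\sqrt K\,(K+\log n)^{L-1}}.$$

For one layer and bounded tokens this is $\Omega(K^{-1/2})$. The first term in Lemma 2 of [1] is therefore optimal in that setting, however the head selects and aggregates.

**A sharp limit for hierarchical networks.** When siblings read disjoint tokens, the factor $K+\log n$ per layer can be reduced to the one in Theorem 1.

**Theorem 3.** *Under the hypotheses of Theorem 2, every hierarchical network has error at least $70^{-L}\,r_L(K,n)/\kappa$.*

Comparing the three bounds gives the optimal rates.

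**Corollary 4.** *Fix $L,H,\eta$. Let $d=1$ and $k\le n^{(1-\eta)/L}$. As $n\to\infty$, the smallest achievable error is $\Theta(r_L(k,n)/\kappa)$ in each of these cases:*

1. *all networks, when $L=1$;*
2. *all networks, when $k=O(\log n)$;*
3. *hierarchical networks.*

*In case 2 the rate is $k^{-1/2}(\log n)^{-(L-1)}$ in (B) and $k^{-1/2}(\log n)^{-(L-1/2)}$ in (G).*

**Wide tokens.** The selected indices carry a limited number of bits, which all coordinates must share. An elementary count gives the following.

**Proposition 5.** *In (G), suppose $d\ge K^L\log n$. For every $L$-layer network there is a $\mu$ such that, with probability at least $1-e^{-d}$,*
$$d^{-1/2}\|\hat\mu-\mu\|_2\ge K^{-L/2}/30 .$$

For such tokens and fixed $L,H$, repeated averaging is optimal in this norm up to a constant.

## 4 Consequences for the Choice of $k$ and Depth

### 4.1 The Impact of $k$

Table 1 compares the rates. For $k=O(\log n)$, an extra layer is worth a factor of order $\log n$ whatever $k$ is. The entire dependence on $k$ is then a single factor $k^{-1/2}$.

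**Table 1.** Error for scalar Gaussian tokens, up to constants, with $L,H$ fixed and $k\le n^{(1-\eta)/L}$.

| Networks | $k\le\log n$ | $k\ge\log n$ |
|---|---|---|
| Repeated averaging | $k^{-L/2}$ | $k^{-L/2}$ |
| Best hierarchical | $k^{-1/2}(\log n)^{1/2-L}$ | $(k\log n)^{-L/2}$ |
| Best unrestricted | $k^{-1/2}(\log n)^{1/2-L}$ | between $k^{1/2-L}(\log n)^{-1/2}$ and $(k\log n)^{-L/2}$ |

### 4.2 Comparison with Dense Attention

Since $\kappa\sqrt K\le K+\log n$, Theorem 2 shows that matching the $O(n^{-1/2})$ error of one dense head requires
$$L\ge\frac{\log n-O(1)}{2\log\big(1500(K+\log n)\big)} .$$
For $k\ge2$, a summation tree of depth $\lceil\log n/\log k\rceil$ computes the sample mean. So for scalar tokens, bounded $H$ and $\log n\le k\le n$, the required depth is $\Theta(\log n/\log k)$. The choice $k\approx n/2$ recommended in [1] needs only one layer.

## 5 Conclusion

The decision to discard a token is informative, and stacked $k$-NN attention can use this information to beat averaging. For scalar tokens we have determined the size of the gain, up to constants, for one layer, for $k=O(\log n)$ and for hierarchical networks.

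We have not determined it for unrestricted networks with $L\ge2$ and $k\gg\log n$. There Theorems 1 and 2 differ by a factor of order $(k/\log n)^{(L-1)/2}$. The open question is whether overlapping receptive fields can exploit this gap.

# Supplemental Material

## S1 Differences from Earlier Work

**Shared tools.** Lemmas B and C below are versions of the reduction and switching lemmas of [7,8]. They descend from Håstad's switching lemma and Razborov's encoding proof of it. We include proofs for completeness and do not claim these lemmas as new. Treating a biased coin as a random restriction follows [12].

**New results.** Our contribution is the estimation rates, with their joint dependence on $k$, $n$ and $L$. The main ingredients are the tail recursion for alternating $k$-th order statistics, its realization by linear slow-version layers, and the matching hierarchical bound.

## S2 Proofs

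**Notations.** Logarithms are natural unless marked, and $\lambda=\log n$. Bits take values $\pm1$. Total variation distance is written TV.

### Proof for Theorem 1

Put $m=\lfloor n^{1/L}\rfloor$ and $\nu=\log m$, so that $k\le2m^{1-\eta}$. Throughout, $m$ is large in terms of $\eta$. Define
$$I=[m^{-2},m^{-\eta/2}],\qquad F(u)=\Pr(\mathrm{Bin}(m,u)<k),\qquad A=\frac\eta{48}\sqrt{\nu(k+\nu)} .$$

**Lemma A.** *If $F(u)\in I$, then $u\in I$ and $-uF'(u)/F(u)\ge A$.*

*Proof.* The function $F$ is the survival function of the $k$-th smallest of $m$ uniform variables. That variable has a log-concave density, proportional to $u^{k-1}(1-u)^{m-k}$. Hence $-\log F$ is convex and strictly increasing. Set
$$mu_0=\frac{k}{1+k^{-1/2}},\qquad a=4\nu+2\sqrt{k\nu},\qquad mu_1=k+a .$$

We have $\sqrt k/2\le k-mu_0\le\sqrt k$, and $\mathrm{Bin}(m,u_0)$ has variance at most $k$. Cantelli's inequality gives $F(u_0)\ge1/5$. Since $a^2\ge4\nu(k+a)$, Chernoff's inequality gives
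$$F(u_1)\le e^{-a^2/(2(k+a))}\le m^{-2}.$$
Thus $F(u)\in I$ forces $u_0<u\le u_1$. Both endpoints lie in $I$, because $u_0\ge1/(2m)$ and $u_1\le(2k+5\nu)/m$.

By convexity,
$$-\frac{uF'(u)}{F(u)}\ge\Big(\frac{\eta\nu}2-\log5\Big)\frac u{u-u_0}\ge\frac{\eta\nu}4\cdot\frac{u_1}{u_1-u_0}\ge\frac{\eta\nu}4\cdot\frac{k+a}{a+\sqrt k}.$$
Finally, $k+a\ge k+\nu$ and $a+\sqrt k\le2a\le12\sqrt{\nu(k+\nu)}$. ∎

**The tree.** Place $m^L$ numbers at the leaves of a complete $m$-ary tree. Each internal node outputs the negative of the $k$-th largest value among its children. Let $\Phi$ be $(-1)^L$ times the root value. Then $\Phi$ alternately takes $k$-th largest and $k$-th smallest values, so it commutes with every nondecreasing map applied to all leaves.

Suppose first that the leaves are i.i.d. standard Gaussian or i.i.d. standard exponential. Let $G_\ell$ be the survival function of a node at height $\ell$, and let $\zeta_\ell=-G_\ell'/G_\ell$ be its hazard rate. With $u=G_{\ell-1}(-y)$,
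$$G_\ell(y)=F(u),\qquad \zeta_\ell(y)=-\frac{uF'(u)}{F(u)}\,\zeta_{\ell-1}(-y).$$
Lemma A and induction give
$$G_\ell(y)\in I\quad\Longrightarrow\quad G_0((-1)^\ell y)\in I\ \text{ and }\ \zeta_\ell(y)\ge\zeta_*A^\ell, \tag{1}$$
where $\zeta_*=\inf\{\zeta_0(y):G_0(y)\in I\}$.

For exponential leaves, $\zeta_*=1$. For Gaussian leaves, $\zeta_0(y)\ge y$ and $G_0(y)\ge e^{-y^2}$ for large $y$, so $\zeta_*\ge\sqrt{\eta\nu/2}$.

**The root.** Let $W$ be the $k$-th largest value among the root's children, so $\Phi=(-1)^{L-1}W$. The variable $U=G_{L-1}(W)$ has survival function $F$. Put $g=1+10/\sqrt k$. Chebyshev's inequality for the binomial distribution bounds each of $\Pr(U\le k/(gm))$ and $\Pr(U>gk/m)$ by
$$\frac g{k(g-1)^2}\le0.11 .$$
So with probability at least $0.78$, we have $U\in I$ and $|\log(mU/k)|\le10/\sqrt k$.

Choose $v$ with $G_{L-1}(v)=k/m$, and put $b=(-1)^{L-1}v$. On this event, integrating the hazard bound (1) between $v$ and $W$ gives
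$$|\Phi-b|\le\varepsilon:=\frac{10}{\sqrt k\,\zeta_*A^{L-1}},\qquad G_0(\Phi)\in I. \tag{2}$$
Since $\nu\ge\lambda/(2L)$, we have $\varepsilon=O(r_L(k,n))$ for exponential leaves and $\varepsilon=O(r_L(k,n)/\sqrt\lambda)$ for Gaussian leaves.

**Model (G).** Use the leaves $y_i=x_i$ and output $\Phi(y)-b$. As $\Phi$ commutes with translation, (2) applies for every $\mu$.

**Model (B).** Give position $i$ independent random parameters $E_i\sim\mathrm{Exp}(1)$ and $V_i\sim\mathrm{Unif}[-2,2]$. Use the leaves
$$y_i=E_i\,\mathbf 1[x_i>V_i].$$
Whatever the law of $x_i$,
$$\Pr(x_i>V_i)=q:=(\mu+2)/4\in[1/4,3/4].$$
Thus $\Pr(y_i>s)=qe^{-s}$ for $s\ge0$. The leaves are therefore i.i.d. with the law of $\max(E_i+\log q,0)$, and $\Phi(y)$ has the law of $\max(\Phi(E)+\log q,0)$.

On the event (2), $\Phi(E)\ge\eta\nu/2\ge\log4$, so the truncation has no effect. Hence $|\Phi(y)-b-\log q|\le\varepsilon$ with probability at least $0.78$. In that case the output
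$$\hat\mu=4\exp\big(\min(\Phi(y)-b,0)\big)-2$$
is within $4\varepsilon$ of $\mu$.

**Realization by attention.** Store each node at the position of its first leaf. Taking its children as its candidates gives the hierarchical network.

For the slow version, choose $M$ so that all leaves lie in $[-M,M]$ with probability at least $0.99$, uniformly over the model. Work on that event, and set $y_j=0$ at unused positions.

Token $j$ has a constant coordinate, value coordinates $y_j^0,\dots,y_j^L$, and positional coordinates $P_j^1,\dots,P_j^L$. Initially $y_j^0=y_j$ and the other value coordinates are zero. If position $j$ stores a node of height $\ell-1$, set $P_j^\ell=\lceil j/m^\ell\rceil$. Otherwise set $P_j^\ell=0$.

For a parameter $\tau>0$, layer $\ell$ uses
$$\text{query}_i=(3MP_i^\ell,\,-\tau),\qquad \text{key}_j=(3MP_j^\ell,\;y_j^{\ell-1}-M-\tau),\qquad \text{value}_j=-y_j^{\ell-1}.$$
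It adds its output to coordinate $y_i^\ell$. All value coordinates stay in $[-M,M]$.

The squared distance between query and key is
$$9M^2(P_i^\ell-P_j^\ell)^2+(M-y_j^{\ell-1})^2.$$
A node of height $\ell$ therefore selects its $k$ largest children. Their softmax weights are proportional to $\exp(-\tau y_j^{\ell-1}/\sqrt2)$. The weighted mean exceeds the smallest selected value by at most $\sqrt2(\log k)/\tau$, since the weights have entropy at most $\log k$.

Order statistics are 1-Lipschitz in the maximum norm. The root is therefore reproduced within $\sqrt2L(\log k)/\tau$, which is at most $\varepsilon$ for large $\tau$. The overall success probability is at least $0.77$. ∎

### Preliminaries for the Lower Bounds

A *$(w,K)$-search* is a finite decision tree whose nodes test conjunctions of at most $w$ literals, and which has at most $K$ true answers on each path.

**Lemma B.** *Suppose the query state and each candidate state of a position are computed by ordinary decision trees of depth at most $w$ on common bits. Then the position's next state is computed by a $(w,K)$-search.*

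*Proof.* Each leaf of an ordinary tree is a conjunction, and exactly one leaf of each tree is true. Test the leaves of the query's tree until one is true. This determines the query state.

For each head, sort the pairs (candidate, leaf) by the resulting score, breaking ties by candidate index. Test them in this order until $k$ are true or the list ends. The true pairs identify the kept candidates and their states. At most $1+Hk$ tests are true. ∎

A *$p$-restriction* leaves each bit free independently with probability $p$, and fixes the others uniformly.

**Lemma C.** *Let $w,s\ge1$ be integers and $p\le1/(25w)$. After a $p$-restriction, the function computed by a $(w,K)$-search has an ordinary decision tree of depth less than $s$, except with probability at most $2^{K+2-s}$.*

*Proof.* Given a restriction $\rho$, simulate the search. If a known bit falsifies the current test, skip it with the answer false. Otherwise *inspect* it: query all its unknown bits and evaluate it.

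Suppose some path makes at least $s$ queries. Take the first such path, and stop after the inspection at which the count reaches $s$. Let $C_1,\dots,C_J$ be the inspected tests, and let $S_1,\dots,S_J$ be the disjoint sets of bits queried. Their total size is $N\ge s$. An inspection with $S_a=\emptyset$ is true, so at most $K$ of these sets are empty.

Extend $\rho$ to $\rho'$ by fixing each $S_a$ as $C_a$ demands. Also record a word with one letter per inspection. The letter gives the positions of $S_a$ within $C_a$ and the values of these bits on the path. It is *blank* if $S_a$ is empty.

The restriction $\rho'$ and the word determine $\rho$. To see this, run the search with working restriction $\rho'$. After $a$ inspections, maintain the invariant that the working restriction consists of $\rho$, the path values on $S_1,\dots,S_a$, and the demanded values on the later sets. It falsifies every test skipped before $C_{a+1}$, and it satisfies $C_{a+1}$. So $C_{a+1}$ is recognized. Its letter identifies $S_{a+1}$; we overwrite these bits by their path values, evaluate the test and continue. Freeing all the sets at the end recovers $\rho$.

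Put $\xi=2p/(1-p)\le1/(12w)$. Then
$$\Pr(\rho)=\xi^N\Pr(\rho')\le2^{-s}(2\xi)^N\Pr(\rho').$$
Give a letter of size $j$ the weight $(2\xi)^j$. The nonblank letters have total weight
$$\sum_{j\ge1}\binom wj2^j(2\xi)^j=(1+4\xi)^w-1<\tfrac12 .$$
Words with exactly $j$ blanks therefore have total weight at most $2^{j+1}$. Summing over $j\le K$ and over $\rho'$ proves the lemma. ∎

Call a pair of laws $(P_+,P_-)$ a *$(\beta,\gamma)$-coin* if there are laws $Q_{1},Q_{-1}$ with the following property: $P_\pm$ is within TV distance $\gamma$ of the law obtained by drawing a bit $z$ of mean $\pm\beta$ and then sampling from $Q_z$. Applying the same random map to both laws preserves this property.

**Lemma D.** *Suppose $x\mapsto-x$ exchanges two mutually absolutely continuous laws $P_+$ and $P_-$. Let $T=\frac12\log(dP_+/dP_-)$. If $0<\beta\le1$ and $P_+(|T|>\beta)\le\gamma$, then the pair is a $(\beta,\gamma)$-coin.*

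*Proof.* With $\bar P=(P_++P_-)/2$, we have $dP_\pm=(1\pm\tanh T)\,d\bar P$. The function $\psi=\tanh T\cdot\mathbf 1[|T|\le\beta]$ is odd and bounded by $\beta$. Hence $dQ_z=(1+z\psi/\beta)\,d\bar P$ defines probability measures. Their mixtures are $(1\pm\psi)\,d\bar P$, which lie within $\bar P(|T|>\beta)\le\gamma$ of $P_\pm$. ∎

**Lemma E.** *Let i.i.d. bits have mean $+\beta$ or $-\beta$, where $\beta\le1/(12\sqrt K)$. If a decision tree reads at most $4K$ bits on average under $+\beta$, its two output laws have TV distance at most $1/4$.*

*Proof.* Each new bit contributes $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$ to the Kullback–Leibler divergence between the transcripts. Pinsker's inequality bounds their TV distance by $\beta\sqrt{8K}\le1/4$. ∎

**The two hypotheses.** Take $\mu=\pm\delta e_1$, where $\beta_0:=5\kappa\delta\le1$. In (B), let the tokens be supported on $\{e_1,-e_1\}$. Put $\gamma=3n^{-6}$.

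Each token is then a $(\beta_0,\gamma)$-coin by Lemma D. In (B), $|T|=\operatorname{artanh}\delta\le5\delta$. In (G), $T=\delta\langle x,e_1\rangle$, and
$$|\langle x,e_1\rangle|\le1+\sqrt{12\lambda}\le5\sqrt\lambda$$
except with probability $2n^{-6}$.

If the two output laws have TV distance below $1/2$, then under one hypothesis $\hat\mu_1$ is zero or has the wrong sign with probability above $1/4$. The error is then at least $\delta$. By convexity of TV, it suffices to bound this distance uniformly over deterministic networks.

### Proof for Theorem 2

Set
$$t=K+2+\lceil\log_2(20n^2)\rceil\le9(K+\lambda),\qquad p=25^{-L}t^{-(L-1)},\qquad \delta=\frac p{60\kappa\sqrt K}.$$
This $\delta$ is at least the claimed bound.

Replace each token by its exact coin mixture. The total cost in TV, over both hypotheses, is at most $2n\gamma<0.01$. For each token, draw its samples from $Q_1$ and $Q_{-1}$ in advance, and condition on them. Their law does not depend on the hypothesis. Each initial state is now a function of one bit of mean $\pm\beta_0$.

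These bits can be generated by drawing a $p$-restriction and giving each free bit mean
$$\pm\beta_0/p=\pm1/(12\sqrt K).$$
The restriction has the same law under both hypotheses. Draw it in $L$ stages, with rate $1/25$ at the first stage and $1/(25t)$ at each later stage.

Apply Lemmas B and C successively. At stage $\ell<L$, every layer-$\ell$ state acquires a decision tree of depth less than $t$. The total failure probability over these stages is at most $nL2^{K+2-t}\le1/20$. At stage $L$, apply Lemma C only at the output position, with $s=K+7$. Except with probability $1/32$, the output has depth at most $K+6\le4K$.

Lemma E applies to every successful restriction. The two output laws therefore have TV distance at most
$$0.01+\tfrac1{20}+\tfrac1{32}+\tfrac14<\tfrac12 .\qquad∎$$

### Proof for Theorem 3

Set
$$t=\lceil8K+192\lambda\rceil\le192(K+\lambda),\qquad \beta_\ell=\beta_0(5\sqrt{t\lambda})^\ell.$$
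Choose $\delta$ so that $\beta_{L-1}=1/(12\sqrt K)$. Since $5\sqrt{192}<70$, this gives $\delta\ge70^{-L}r_L(K,n)/\kappa$.

We claim that the state of a node of height $\ell<L$, with $N$ nodes in its subtree, is a $(\beta_\ell,N\gamma)$-coin. This holds at the leaves.

Consider a node of height $\ell$, where $1\le\ell\le L$, and put $\beta=\beta_{\ell-1}$. Its children are independent under each hypothesis. Replace them by their exact coin mixtures, adding their TV errors. Draw the two possible states of each child in advance, and call these samples $\omega$. The law of $\omega$ does not depend on the hypothesis.

Given $\omega$, Lemma B computes the node's state by a $(1,K)$-search on i.i.d. bits of mean $\pm\beta$. Each test of a previously unread bit is true with conditional probability at least $1/4$. At most $K$ tests are true, so the number $R$ of bits read satisfies
$$\mathbb E R\le4K,\qquad \Pr(R>t)\le\Pr(\mathrm{Bin}(t,\tfrac14)\le K)\le e^{-t/32}\le n^{-6}. \tag{3}$$

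The successive new bits are i.i.d., even though their locations are chosen adaptively. So, up to TV error $n^{-6}$, the state is a fixed function of $\omega$ and $t$ i.i.d. bits $z_1,\dots,z_t$ of mean $\pm\beta$.

Suppose $\ell<L$. For this sequence of bits, $T=\operatorname{artanh}(\beta)\sum_jz_j$. We have $\beta\sqrt t\le\beta_\ell\le1$. By Hoeffding's inequality, except with probability $2n^{-6}$,
$$|T|\le1.1\,\beta\big(\beta t+\sqrt{12t\lambda}\big)\le5\beta\sqrt{t\lambda}=\beta_\ell .$$
Lemma D shows that the sequence is a $(\beta_\ell,2n^{-6})$-coin. The node therefore adds at most $\gamma$ to its children's errors, which proves the claim.

At the root, use the first bound in (3) and Lemma E. The tree has at most $n(L+1)\le2n^2$ nodes, so the two output laws have TV distance at most
$$\tfrac14+4n^2\gamma=\tfrac14+12n^{-4}<\tfrac12 .\qquad∎$$

### Proof for Proposition 5

Condition on the network's parameters and put $N=K^L$. Unroll the computation from the output, following the query and the kept candidates at each node. The resulting pattern is specified by at most $N-1$ indices, so there are at most $n^N\le e^d$ patterns.

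Each fixed pattern defines a function $f$ of at most $N$ specified tokens. The output equals $f$ whenever that pattern occurs. Adding independent tokens if necessary, assume that $f$ uses exactly $N$.

Draw $\mu$ uniformly from $D=[-1,1]^d$. The mean $\bar x$ of these tokens is Gaussian with mean $\mu$ and covariance $I/N$. Their deviations from $\bar x$ are independent of $(\mu,\bar x)$. Condition on these deviations, so that $f$ is a function of $\bar x$. The joint density of $(\mu,\bar x)$ is at most
$$2^{-d}(N/2\pi)^{d/2}e^{-N\operatorname{dist}(\bar x,D)^2/2}.$$

A ball of radius $s$ has volume at most $(2\pi es^2/d)^{d/2}$. Integrating first over $\mu$ and then over $\bar x$ gives
$$\Pr(\|f-\mu\|_2\le s)\le(eNs^2/d)^{d/2}\big(1+\sqrt{\pi/(2N)}\big)^d .$$
For $s=\sqrt{d/N}/30$, this is at most $e^{-2d}$.

A union bound over the patterns gives $\Pr(\|\hat\mu-\mu\|_2\le s)\le e^{-d}$. This bound survives averaging over the network's parameters, and hence holds for some fixed $\mu$. ∎
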